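# Order-Optimal Bit Exchange for Least Squares Detection in Ill-Conditioned Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Round-off analysis of the Cholesky-based least squares (LS) detector asks for a bitwidth proportional to the logarithm of the channel condition number. We study whether another algorithm can avoid this cost. The antennas are split into two clusters, which have unlimited computing power and may run any randomized interactive algorithm. Let the number of users $N$ be sufficiently large, let $\kappa\ge N^2$ bound the condition number, and let the allowed error $\delta$ be below an absolute constant. We prove that in the worst case the clusters need to exchange $\Theta(N^2\log\kappa+N\log(1/\delta))$ bits. Cholesky decomposition of a rounded Gram matrix, with iterative refinement, attains this order. The lower bound uses no model of round-off errors. It also applies to multi-pass algorithms with limited memory and to two-party minimization of convex quadratics.

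## I. Introduction

The cost of a linear detector in a massive Multiple Input, Multiple Output (MIMO) receiver depends on how many numbers it handles and how long they are. Osinsky, Bychkov, Trefilov, Lyashev and Ivanov [1] studied the second factor for the detector that applies Cholesky decomposition to $A=H^HH$. Their estimate suggests about $2\log_2{\rm cond}_2(H)$ mantissa bits, plus terms for the dimensions and the target accuracy.

Such an estimate concerns one algorithm. It leaves open whether order $N^2$ numbers of that length are needed at all. Iterative methods handle only $N$ numbers at a time, preconditioning lowers the condition number, and randomization averages errors out. The answer is also short: $N$ symbols of constant accuracy take $O(N)$ bits, whatever the channel is. We show that no combination of such tools saves more than a constant factor in the worst-case amount of data moved.

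### A. Problem definition

As in [1], we consider the noise-free LS problem
$$
\|HX-Y\|_2\to\min,\qquad H\in\mathbb C^{M\times N},
$$
whose solution satisfies $HX=Y$. An input is *admissible* if all $N$ singular values of $H$ lie in $[1/\kappa,1]$ and $\|X\|_2\le1$.

The rows are split between two antenna clusters, and cluster $i$ knows only its own rows $(H_i,Y_i)$. In a *protocol*, the clusters send bits to each other. Each bit is an arbitrary measurable function of the sender's data, the previous bits and a shared random string. The number of rounds is unrestricted. At the end, cluster 2 outputs $\hat X$. For every admissible input we require
$$
\|\hat X-X\|_2\le\delta\quad\text{with probability at least }2/3 .
$$
Let $B(N,\kappa,\delta)$ be the least worst-case number of bits that suffices for all cluster sizes.

### B. Contribution

For sufficiently large $N$, all $\kappa\ge N^2$ and all $\delta$ below an absolute constant, we prove
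$$
B(N,\kappa,\delta)=\Theta\!\left(N^2\log\kappa+N\log\frac1\delta\right). \tag{1}
$$
Thus a bit of accuracy costs order $N$ transferred bits, while a bit of the condition number costs order $N^2$. The main part is the lower bound $\Omega(N^2\log(\kappa/N))$. It holds at constant accuracy once $\kappa$ exceeds a constant multiple of $N$ (Theorem 1).

Sections III–V show that estimating the solution of a certain Gaussian system requires order $N^2$ information about the coarse part of its data. Section VI hides this system in an ill-conditioned channel at order $\log(\kappa/N)$ scales simultaneously. A protocol has to pay at each scale.

## II. Known results

For RANDSVD channels and independent round-off errors of size $u$, the estimate of [1] is
$$
\|\Delta X\|_2\lesssim\frac{\sqrt M}{N}\,u\,{\rm cond}_F(H^HH)\le\sqrt M\,u\,{\rm cond}_2^2(H).
$$
Worst-case bounds can be found in [2], and a statistical analysis for Wishart matrices in [3]. These results describe particular algorithms.

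Tsitsiklis and Luo [4] introduced the two-party bit complexity of convex minimization. Their lower bound for general protocols is nearly linear in $N$, while their upper bound for general convex functions is quadratic. For two parties, the lower bounds for quadratics in [5] and the scalar product bound in [6] are also nearly linear in $N$.

Quadratic lower bounds are known for exact problems. Solving a system with $L$-bit integer entries exactly takes $\Omega(N^2L)$ bits, because the rational answer is that long [7]. Exact singularity is studied over the integers in [8], [9] and over finite fields in [10]. For approximate real problems, there is an $\Omega(N^2)$ memory bound for one pass over the rows [11], and there are bounds for algorithms restricted to matrix-vector products [12]–[14]. These results do not give the term $N^2\log\kappa$ in (1).

We borrow several ideas. The smallest Wishart eigenvalues are the source of hardness in [12]. Test functions that cheap algorithms cannot correlate with appear in [10], [14]. Summing information over embedded subproblems is the method of [15]. Treating a determinant by exterior algebra and its reciprocal by a Gaussian integral comes from the supersymmetry method [16].

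A *standard Gaussian* matrix has independent $\mathcal{CN}(0,1)$ entries. We use the following classical facts [17], [18]. Let $S$ be standard Gaussian of size $n\times n$, let $R=SS^H$, and let $\Delta(\lambda)$ denote the Vandermonde determinant.

- **(G1)** The eigenvalues of $R$ have density proportional to $\Delta(\lambda)^2e^{-\sum\lambda_i}$ on $(0,\infty)^n$. In particular, $\mathbb P(\lambda_{\min}>s)=e^{-ns}$.
- **(G2)** For a fixed unit vector $e$, the variable $1/(e^HR^{-1}e)$ is exponential with mean 1.
- **(G3)** For fixed $k/n\ge1$ and $n\to\infty$, the singular values of a standard Gaussian $k\times n$ matrix lie within $2\sqrt n$ of $\sqrt k$ with probability $1-o(1)$.

The Laguerre polynomials $L_j$ are orthonormal for $\langle f,h\rangle=\int_0^\infty fh\,e^{-z}dz$. They satisfy $L_j(0)=1$ and
$$
zL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1},\qquad \langle z^a,L_j\rangle=(-1)^j\binom aj a!. \tag{2}
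$$
We also use Andréief's identity, the integral form of the Binet–Cauchy formula:
$$
\frac1{n!}\int\det[f_i(\lambda_l)]\,\det[h_j(\lambda_l)]\,e^{-\sum\lambda_l}\,d\lambda=\det[\langle f_i,h_j\rangle]. \tag{3}
$$

Mutual information $I$ and entropy ${\rm Ent}$ are measured in nats. Norms without a subscript are Euclidean or spectral.

## III. A bound on random volumes

**Definition 1.** For $\Gamma\in\mathbb C^{k\times t}$, let $\wedge\Gamma\in\Lambda^t(\mathbb C^k)$ be the exterior product of its columns, that is, the vector of its $t\times t$ minors.

By the Binet–Cauchy formula, $(\wedge\Gamma)^H(\wedge\Gamma')=\det\Gamma^H\Gamma'$. So $\|\wedge\Gamma\|$ is the matrix volume used in [1]. For Gaussian $\Gamma$ and $t\ll k$ it is about $k^{t/2}$. The next proposition shows that the component of $\wedge\Gamma$ in any fixed direction is much smaller, even after a worst-case perturbation.

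**Proposition 1.** *Let $1\le t\le n\le q$ and $k\ge t$ be integers. Let $\Gamma,\Gamma'\in\mathbb C^{k\times t}$ be independent, with independent $\mathcal{CN}(0,\sigma^2)$ entries, $\sigma^2\le2$. Let $E$ range over matrices whose columns have norm at most $2\sqrt n$. For every fixed unit vector $\xi$ and every fixed matrix $\Xi$ with $\|\Xi\|_F=1$,*
$$
\Big\|\sup_E\big|(\wedge(\Gamma+E))^H\xi\big|\Big\|_{L^{2q}}\le(16q)^{t/2}, \tag{4}
$$
$$
\Big\|\sup_E\big|(\wedge(\Gamma+E))^H\,\Xi\,(\wedge(\Gamma'+E))\big|\Big\|_{L^{2q}}\le(16q)^{t}. \tag{5}
$$

*Proof.* For $u\in\mathbb C^k$ and $s\le t$, let the contraction $\iota_u:\Lambda^s\to\Lambda^{s-1}$ be the adjoint of exterior multiplication by $u$. Then $\|\iota_u\|\le\|u\|$, and $\sum_l\iota_{e_l}^H\iota_{e_l}$ is $s$ times the identity.

Take any matrix $\Theta$ with columns in $\Lambda^s$ and $\|\Theta\|_F=1$. By these two properties, the Hermitian form $u\mapsto\|\iota_u\Theta\|_F^2$ has eigenvalues $\mu_l\in[0,1]$ with sum $s$. This is the Pauli exclusion bound.

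For standard Gaussian $u$, the form is distributed as $\sum\mu_l|u_l|^2$. Its $q$-th moment is convex in $\mu$, so it is largest when $s$ of the $\mu_l$ equal 1 and the rest vanish. Hence
$$
\mathbb E\|\iota_u\Theta\|_F^{2q}\le s(s+1)\cdots(s+q-1)\le(2q)^q .
$$
Thus contraction with an independent column of $\Gamma$ or $\Gamma'$ multiplies the $L^{2q}$ norm of the Frobenius norm by at most $2\sqrt q$. By taking adjoints, the same holds for contraction from the right.

Expand the exterior products column by column. This gives $2^t$ terms in (4) and $4^t$ terms in (5). In each term, contract with the Gaussian columns first. Each remaining column of $E$ then contributes a factor at most $2\sqrt n\le2\sqrt q$, uniformly in $E$. The triangle inequality gives $2^t(2\sqrt q)^t$ and $4^t(2\sqrt q)^{2t}$. ∎

## IV. A test function for the LS solution

Let $n\ge2$, $w=1/n$ and $m=\lfloor n/2\rfloor$. Put
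$$
c_j=\max(1-j/m,0)^2,\qquad p=\sum_{j=0}^{m-1}c_jL_j .
$$
Let $R=SS^H$ as above, and let $g\in\mathbb C^n$ be an independent standard Gaussian vector. Scalars added to matrices mean multiples of the identity. Define
$$
\psi=\int_0^\infty\frac{\det(R-z)}{\det(R+w)}\,p(z)e^{-z}dz,\qquad \zeta=\exp\left(-w\|S^{-1}g\|^2\right). \tag{6}
$$
A solver for the system $Sx=g$ can estimate $\zeta$. We first show that $\zeta$ is correlated with $\psi$, uniformly in $n$.

**Proposition 2.** *We have $\mathbb E\psi^2\le150$ and $\mathbb E\psi\zeta\ge c_0:=e^{-8}/18$.*

*Proof.* Let $h(z)=1/(z+w)$ and $r=(z+w)p=\sum r_jL_j$, so $\deg r\le m<n$. Let $\mathcal I$ denote polynomial interpolation at the eigenvalues of $R$.

The polynomial $1-\det(R-z)/\det(R+w)$ vanishes at $-w$ and equals 1 at each eigenvalue. It is therefore $(z+w)\,\mathcal Ih$. Let $h_\perp$ be the component of $h$ orthogonal to polynomials of degree below $n$. Since $\mathcal I$ preserves these polynomials,
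$$
\psi=\langle r,h-\mathcal Ih\rangle=-\langle r,\mathcal Ih_\perp\rangle=-\sum_jr_j\,d_j/d .
$$
The last step is Cramer's rule: $d=\det[L_i(\lambda_l)]$ with $0\le i<n$, and $d_j$ is obtained from $d$ by replacing $L_j$ with $h_\perp$.

By (G1) and (3), the eigenvalue density is $d^2e^{-\sum\lambda_l}/n!$. Applying (3) again shows that the ratios $d_j/d$ are orthogonal, each with second moment $\langle h_\perp,h_\perp\rangle\le1/w=n$. By (2),
$$
r_j=wc_j-j(c_{j-1}-2c_j+c_{j+1})+c_j-c_{j+1}.
$$
Hence $|r_j|\le5/m$ for $j\le m$, and $\mathbb E\psi^2\le25n(m+1)/m^2\le150$.

For the second claim, put
$$
f_a=\mathbb E_g\exp(-a\,g^HR^{-1}g)=\frac{\det R}{\det(R+a)} .
$$
Then $\mathbb E\psi\zeta=\mathbb E\psi f_w$. By (G2) and Jensen's inequality,
$$
\mathbb Ef_a\ge e^{-1}\,\mathbb Ee^{-a\|g\|^2}\ge e^{-1-an}.
$$

Treat $z$ in (6) as an extra point $\lambda_0$. Let $\tilde p=(z+w)^2p$, which has degree at most $n$. If $C_n$ is the normalizing factor in (G1), then
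$$
\mathbb E\psi f_w=C_n\int\Delta(\lambda_0,\dots,\lambda_n)^2\prod_{i=0}^n\frac{e^{-\lambda_i}}{(\lambda_i+w)^2}\left[\tilde p(\lambda_0)\prod_{i=1}^n\frac{\lambda_i}{\lambda_i-\lambda_0}\right]d\lambda .
$$
Everything outside the brackets is symmetric in the $n+1$ points. By Lagrange interpolation at zero, symmetrizing the bracket gives $\tilde p(0)/(n+1)$.

We cancel the factor $1/(n+1)$ by requiring $\lambda_0=s$ to be the smallest point. Shifting the other points by $s$ gives
$$
\mathbb E\psi\zeta=p(0)\,w^2\int_0^\infty\frac{e^{-(n+1)s}}{(s+w)^2}\,\mathbb Ef_{s+w}^2\,ds .
$$
For $s\le w$ we have $e^{-(n+1)s}\ge e^{-2}$ and $\mathbb Ef_{s+w}^2\ge e^{-6}$. The right side is thus at least $e^{-8}p(0)w/2$. Finally, $p(0)\ge m/3\ge n/9$. ∎

## V. Information needed at one scale

From now on $K$ is a large constant, the fourth power of an integer, and
$$
k=Kn,\qquad\theta=K^{-1/2},\qquad q=K^{1/4}n .
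$$
The symbol $o(1)$ refers to $n\to\infty$ with $K$ fixed. Let $U_0,U_1,V_0,V_1$ be independent standard Gaussian $k\times n$ matrices, and let
$$
U=\sqrt{1-\theta^2}\,U_0+\theta U_1,\qquad V=\sqrt{1-\theta^2}\,V_0+\theta V_1 .
$$
One can think of $U_0$ and $V_0$ as the leading digits of $U$ and $V$. Put
$$
\hat V=V(V^HV)^{-1/2},\qquad P=\hat V\hat V^H,\qquad S=U^H\hat V. \tag{7}
$$
Then $S$ is standard Gaussian and $R=U^HPU$, so Section IV applies.

We now separate the dependence of $\psi$ on $U$ and on $V$. Let $U'$ be an independent copy of $U$. Summing over sets $\mathcal A,\mathcal B$ of $t$ columns, define
$$
\mathcal U_t=\sum_{\mathcal A}\mathbb E_{U'}\big[(\wedge(U+U')_{\mathcal A})(\wedge(U-U')_{\mathcal A})^H\big],\qquad
\mathcal V_t=\sum_{\mathcal B}(\wedge\hat V_{\mathcal B})(\wedge\hat V_{\mathcal B})^H .
$$
For $v\in\mathbb C^n$ and $y\in\mathbb C^k$, define
$$
\alpha=e^{-2\|y-Uv\|^2},\qquad\beta=e^{-2\|Py\|^2},\qquad d\mu=(2/\pi)^{n+k}e^{-w\|v\|^2}dv\,dy .
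$$
Note that $\alpha\,\mathcal U_t$ does not involve $V$, and $\beta\,\mathcal V_t$ does not involve $U$.

**Proposition 3.** *We have $\int\alpha\beta\,d\mu=1/\det(R+w)$ and*
$$
\psi=\sum_{j=0}^{m-1}c_j\,j!\int{\rm tr}\big(\alpha\,\mathcal U_{n-j}\cdot\beta\,\mathcal V_{n-j}\big)\,d\mu. \tag{8}
$$
*Moreover, $\mathbb E[1/\det(R+w)]\le n^2/n!$.*

*Proof.* Since $P$ is a projector of rank $n$, integration in $y$ gives
$$
\int\alpha\beta\,d\mu=\pi^{-n}\int e^{-\|PUv\|^2-w\|v\|^2}dv=\frac1{\det(R+w)} .
$$
Its expectation is
$$
\frac1{(n-1)!}\int_0^\infty\frac{s^{n-1}e^{-ws}}{(1+s)^n}\,ds\le\frac1{w\,(n-1)!}=\frac{n^2}{n!}.
$$

Let $t=n-j$ and $S'=U'^H\hat V$. By the Binet–Cauchy formula,
$$
{\rm tr}(\mathcal U_t\mathcal V_t)=\sum_{\mathcal A,\mathcal B}\mathbb E_{S'}\Big[\overline{\det(S+S')_{\mathcal A\mathcal B}}\,\det(S-S')_{\mathcal A\mathcal B}\Big].
$$
Expand both determinants into products of a minor of $S$ and the complementary minor of $S'$. Distinct minors of $S'$ are orthogonal, and a minor of order $a$ has second absolute moment $a!$. Each minor of $S$ of order $s$ lies in $\binom{n-s}{t-s}^2$ submatrices of order $t$.

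The squared moduli of the minors of $S$ of order $s$ sum to $e_s(R)$, the elementary symmetric function of the eigenvalues. Therefore
$$
{\rm tr}(\mathcal U_t\mathcal V_t)=\sum_{s=0}^t(-1)^{t-s}(t-s)!\binom{n-s}{t-s}^2e_s(R).
$$
On the other hand, $\det(R-z)=\sum_s(-z)^{n-s}e_s(R)$, so (2) gives
$$
\langle\det(R-z),L_j\rangle=\sum_{s=0}^t(-1)^{t-s}\frac{((n-s)!)^2}{j!\,(t-s)!}\,e_s(R)=j!\,{\rm tr}(\mathcal U_t\mathcal V_t).
$$
Substitution into (6) proves (8). ∎

**Proposition 4.** *Let $K$ be sufficiently large. Let $T$ be a random variable such that $(U_0,U_1)$ and $(V_0,V_1)$ are conditionally independent given $T$, and*
$$
I(U_0;T)+I(V_0;T)\le3n^2\ln K. \tag{9}
$$
*Then $\mathbb E\big|\mathbb E[\psi\mid T]\big|\le K^{-1/10}+o(1)$, uniformly in $T$.*

Condition (9) restricts only the information on the leading digits. This will allow us to sum over scales.

*Proof.* **Truncation.** Let $\rho_1,\rho_2$ be the conditional densities of $U_0,V_0$ given $T$, relative to the Gaussian law. Define two events:

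- $\mathcal G_1$: $\rho_1(U_0)\le e^{qn}$, $\|U\|\le2\sqrt k$, and the columns of $U-U_0$ have norm at most $2\sqrt n$.
- $\mathcal G_2$: $\rho_2(V_0)\le e^{qn}$, $\sigma_{\min}(V)\ge\sqrt k/2$, and the columns of $V-V_0$ have norm at most $2\sqrt n$.

The entries of $U-U_0$ and $V-V_0$ have variance at most $2/K$. By Gaussian concentration and (G3), all the norm conditions hold with probability $1-o(1)$.

Also, $\mathbb E\max(\ln\rho_1,0)\le I(U_0;T)+1$, and similarly for $\rho_2$. By Markov's inequality, $\mathcal G=\mathcal G_1\cap\mathcal G_2$ fails with probability at most $3K^{-1/4}\ln K+o(1)$. Proposition 2 and the Cauchy–Schwarz inequality give, for large $K$,
$$
\mathbb E|\psi|1_{\mathcal G^c}\le K^{-1/10}+o(1). \tag{10}
$$

Fix $T$. Let $\nu_1,\nu_2$ be the conditional laws of the two pairs, restricted to $\mathcal G_1,\mathcal G_2$ without renormalization. For fixed $(v,y)$, put
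$$
a_1=\int\alpha\,d\nu_1,\qquad a_2=\int\beta\,d\nu_2,\qquad\gamma=\frac1{2q}.
$$
Let $s=w/(16k)$. On $\mathcal G_1$ we have
$$
\alpha\le\alpha^s\le e^{-s\|y\|^2+2s\|Uv\|^2}\le\bar\alpha:=e^{-s\|y\|^2+w\|v\|^2/2},
$$
and $\int\bar\alpha\,d\mu=(32kn)^k(4n)^n$.

**The first factor.** Under the unconditional law, $U_0+U'$ and $U_0-U'$ are independent with entries of variance 2. Apply (5) with $E=(U-U_0)_{\mathcal A}$, then Jensen's inequality in $U'$, and sum over at most $2^n$ sets $\mathcal A$. This shows that for each $\|\Xi\|_F=1$, the quantity $|{\rm tr}(\Xi^H\mathcal U_t)|$ is bounded on $\mathcal G_1$ by a function of $U_0$ alone, with Gaussian $L^{2q}$ norm at most $2^n(16q)^t$.

Passing to $\nu_1$ multiplies this norm by at most $(e^{qn})^\gamma=e^{n/2}$. Hölder's inequality, followed by the supremum over $\Xi$, gives
$$
\Big\|\int\alpha\,\mathcal U_t\,d\nu_1\Big\|_F\le2^ne^{n/2}(16q)^t\,a_1^{1-\gamma}\,\bar\alpha^{\gamma}. \tag{11}
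$$

**The second factor.** The matrix $\mathcal V_t$ is the $t$-th exterior power of $P$. On $\mathcal G_2$ we have $P\preceq(4/k)VV^H$, so
$$
0\preceq\mathcal V_t\preceq(4/k)^t\sum_{\mathcal B}(\wedge V_{\mathcal B})(\wedge V_{\mathcal B})^H .
$$
Use (4), the bound $\beta\le1$, and Hölder's inequality with exponent $q$. They give
$$
\Big\|\int\beta\,\mathcal V_t\,d\nu_2\Big\|\le2^ne^n(64q/k)^t\,a_2^{1-2\gamma}.
$$
This matrix is positive semidefinite with trace at most $2^na_2$. Its squared Frobenius norm is at most its trace times its spectral norm. Hence
$$
\Big\|\int\beta\,\mathcal V_t\,d\nu_2\Big\|_F\le2^ne^{n/2}(64q/k)^{t/2}\,a_2^{1-\gamma}. \tag{12}
$$

**Combining the factors.** In (8) we have $t=n-j\ge n/2$ and $j!\le n^j$. For large $K$,
$$
j!\,(16q)^t(64q/k)^{t/2}\le n^n\big(128K^{-1/8}\big)^{n/2}.
$$
By conditional independence, (8), (11) and (12),
$$
\big|\mathbb E[\psi1_{\mathcal G}\mid T]\big|\le n\,(4e)^n\,n^n\big(128K^{-1/8}\big)^{n/2}\int(a_1a_2)^{1-\gamma}\bar\alpha^\gamma\,d\mu .
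$$
By Proposition 3, $\int a_1a_2\,d\mu\le\mathbb E[1/\det(R+w)\mid T]$. Hölder's and Jensen's inequalities therefore bound the expectation of the last integral by
$$
\left(\frac{n^2}{n!}\right)^{1-\gamma}\big((32kn)^k(4n)^n\big)^{\gamma}\le n^{C_K}e^nn^{-n},
$$
where $C_K$ depends only on $K$. Thus
$$
\mathbb E\big|\mathbb E[\psi1_{\mathcal G}\mid T]\big|\le n^{C_K+1}\left(4e^2\sqrt{128K^{-1/8}}\right)^n .
$$
For large $K$ this is $o(1)$. Adding (10) finishes the proof. ∎

## VI. Summation over scales

**Definition 2.** Let $J\ge1$ be an integer and $\varepsilon=\theta^{J+1}$. Take $F,G\in\mathbb C^{k\times n}$ with $\mathcal{CN}(0,1/k)$ entries and $D_1\in\mathbb C^{n\times n}$ with $\mathcal{CN}(0,1/n)$ entries. All entries are independent of each other and of $U_0,U_1,V_0,V_1$. Put
$$
Z=\frac\varepsilon k\,U^HV,\qquad D_2=F^HG-D_1-Z .
$$
Cluster 1 receives $(F,D_1)$, and cluster 2 receives $(G,D_2)$.

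The small matrix $Z=F^HG-D_1-D_2$ is what remains after cancellation in $n^2$ scalar products. A contribution of size $\varepsilon$ to these products can come from the digit of $F$ at position $j$ and the digit of $G$ at position $J+1-j$, for any $j$. A short protocol must neglect one of these positions.

**Proposition 5.** *Let $\Pi$ be the transcript of a protocol that sends at most $\ell$ bits on these inputs. Let its shared randomness $\omega$ be independent of all the matrices. Then there is a random variable $T$ that determines $\Pi$, makes $(U_0,U_1)$ and $(V_0,V_1)$ conditionally independent, and satisfies*
$$
I(U_0;T)+I(V_0;T)\le n^2(2\ln K+3)+\frac{2\ell}J. \tag{13}
$$

*Proof.* For $j=1,\dots,J$, put
$$
F_j=F-\frac{\theta^j}{\sqrt k}U,\qquad G_j=G-\frac{\theta^{J+1-j}}{\sqrt k}V,\qquad\Omega_j=D_1-F^HG_j .
$$
Let $W_j=(F_j,G_j,\Omega_j)$ and $T_j=(\omega,W_j,\Pi)$.

**Conditional independence.** Since $(F-F_j)^H(G-G_j)=Z$, we have
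$$
D_1=\Omega_j+F^HG_j,\qquad D_2=F_j^H(G-G_j)-\Omega_j. \tag{14}
$$
Given $W_j$, the input $(F,D_1)$ is therefore a function of $U$, and $(G,D_2)$ is a function of $V$.

For fixed $U,V$, the change of variables $(F,G,D_1)\mapsto W_j$ has unit Jacobian. The joint density of $(U_0,U_1,V_0,V_1,W_j)$ is thus the product of the Gaussian densities of $(U_0,U_1,F,D_1)$ and of $(V_0,V_1,G)$. For fixed $W_j$, the first factor depends only on $(U_0,U_1)$ and the second only on $(V_0,V_1)$.

For fixed $\omega$, the indicator of a given transcript is a product of a function of the first input and a function of the second. So the two pairs remain independent given $T_j$.

**Information on $U_0$.** Let $\mathcal C=(\omega,V,G,PU,D_2)$, which does not depend on $j$. By (14), the pair $(\mathcal C,F_j)$ determines $W_j$. Hence
$$
I(U_0;T_j)\le I(U_0;\mathcal C,F_j)+I(U_0;\Pi\mid\mathcal C,F_j). \tag{15}
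$$

Consider the first term. Given $V$, the matrix $PU$ consists of $n^2$ noisy observations of coordinates of $U_0$, so
$$
I(U_0;\omega,V,G,PU)=n^2\ln\theta^{-2}=n^2\ln K .
$$
These four variables determine $Z$. Given them, observing $(F_j,D_2)$ is equivalent to observing
$$
F-\theta^jU/\sqrt k\qquad\text{and}\qquad D_1-\theta^jU^HG/\sqrt k .
$$
Here $F$ and $D_1$ act as independent Gaussian noise. The information in such an observation is at most the mean signal energy divided by the noise variance. This gives at most $\theta^{2j}(nk+n^3/k)\le2n^2$. So the first term of (15) is at most $n^2(\ln K+2)$.

For the second term, note that given $\mathcal C$ the transcript is a function of $F$, because $D_1=F^HG-D_2-Z$. Let $P_\perp=1-P$, let $U'$ be a fresh standard Gaussian matrix, and put
$$
h_j={\rm Ent}\big(\Pi\mid\mathcal C,\ F-\theta^jP_\perp U'/\sqrt k\big).
$$
Given $\mathcal C$, the matrices $F$, $PU_0$, $P_\perp U_0$ and $P_\perp U_1$ are independent, and the last two are distributed as $P_\perp U'$. Indeed, $\mathcal C$ involves $U_0,U_1$ only through $PU$.

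Given $\mathcal C$, knowing $F_j$ is equivalent to knowing $F-\theta^jP_\perp U/\sqrt k$. If $U_0$ is also given, it is equivalent to knowing $F-\theta^{j+1}P_\perp U_1/\sqrt k$. Consequently,
$$
{\rm Ent}(\Pi\mid\mathcal C,F_j)=h_j,\qquad{\rm Ent}(\Pi\mid\mathcal C,F_j,U_0)=h_{j+1}.
$$
The second term of (15) is $h_j-h_{j+1}$. These differences sum to at most $h_1\le\ell$, so
$$
\sum_{j=1}^JI(U_0;T_j)\le Jn^2(\ln K+2)+\ell .
$$

**Information on $V_0$.** Use $\mathcal C'=(\omega,U,F,P'V,D_1)$, where $P'$ projects onto the range of $U$. The pair $(\mathcal C',G_j)$ determines $W_j$. Given $\mathcal C'$, the transcript is a function of $G$.

The same Gaussian estimate gives $I(V_0;\mathcal C',G_j)\le n^2\ln K+\theta^2nk=n^2(\ln K+1)$. The transcript terms telescope in the index $J+1-j$. Hence
$$
\sum_{j=1}^JI(V_0;T_j)\le Jn^2(\ln K+1)+\ell .
$$
Averaging over $j$ shows that some $T_j$ satisfies (13). ∎

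## VII. Bit exchange in the LS detector

**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $N\ge C$, $\kappa\ge CN$ and $0<\delta\le c$,*
$$
c\left(N^2\log\frac\kappa N+N\log\frac1\delta\right)\le B(N,\kappa,\delta)\le C\left(N^2\log\kappa+N\log\frac1\delta\right).
$$
*In particular, (1) holds for $\kappa\ge N^2$. The lower bound holds already for square channels, and the upper bound is attained by a deterministic protocol.*

*Proof.* **The condition number term.** Constants in $O(\cdot)$ in this part do not depend on $K$. Let $n=\lfloor N/(K+2)\rfloor$ and take the inputs of Definition 2. Include the Gaussian vector $g$ in the shared randomness, and put $\tau=\varepsilon/(K\sqrt{kn})$.

The unknowns are $x,z\in\mathbb C^n$ and $y\in\mathbb C^k$. The clusters hold the equations
$$
\begin{aligned}
&\text{cluster 1:}&&F^Hy-D_1x-z=\tau g,\\
&\text{cluster 2:}&&y-Gx=0,\qquad z-D_2x=0 .
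\end{aligned} \tag{16}
$$
Cluster 2 also sets the remaining $N-k-2n$ unknowns to zero. The system is square, and elimination gives $Zx=\tau g$. By (7),
$$
Z=\frac\varepsilon k\,S(V^HV)^{1/2},\qquad Kx=\sqrt k\,(V^HV)^{-1/2}\,\frac{S^{-1}g}{\sqrt n}.
$$

Put $\chi=\|S^{-1}g\|/\sqrt n$, so that $\zeta=e^{-\chi^2}$. By (G1)–(G3), the following hold together with probability at least $1-2/K-o(1)$:
$$
\lambda_{\min}(R)\ge\frac1k,\qquad\chi^2\le K,\qquad\|Z^{-1}\|\le\frac{2k}\varepsilon,
$$
$$
\|F\|,\|G\|,\|D_1\|,\|D_2\|\le8,\qquad K\|x\|=\chi\,\big(1+O(K^{-1/2})\big).
$$
On this event $\|X\|=O(K^{-1/2})\le1/2$. The matrix of (16) has norm $O(1)$. Elimination with a general right-hand side shows that its inverse has norm $O(k/\varepsilon)$.

After division of all equations by an absolute constant, the singular values lie in $[2\varepsilon/(C_1N),\,1/2]$, where $C_1$ is absolute. Choose the largest $J$ with
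$$
C_1N\,K^{(J+1)/2}\le\kappa .
$$
Then the input is admissible on this event. If $\kappa/N$ is large enough in terms of $K$, then $J\ge\log(\kappa/N)/\log K\ge1$.

Suppose a protocol uses $B$ bits and has accuracy $\delta\le K^{-2}$. Run it independently $O(\log K)$ times. Let cluster 2 take the median $a$ of the norms of its estimates of $x$. On an admissible input, $|a-\|x\||\le\delta$ with probability at least $1-1/K$.

Cluster 2 rounds $e^{-K^2a^2}$ to a multiple of $1/K$ and sends the result $\hat\zeta\in[0,1]$. The whole transcript has $\ell=O((B+1)\log K)$ bits. The function $e^{-s^2}$ is Lipschitz both in $s$ and in $\ln s$. Therefore
$$
\mathbb E|\hat\zeta-\zeta|^2=O(1/K)+o(1).
$$

Assume that $\ell\le Jn^2$. For large $K$, the variable $T$ of Proposition 5 then satisfies (9). It also determines $\hat\zeta$. Propositions 2 and 4 give
$$
c_0\le\mathbb E\psi\zeta\le\mathbb E\big|\mathbb E[\psi\mid T]\big|+\sqrt{150\,\mathbb E|\hat\zeta-\zeta|^2}\le K^{-1/10}+O(K^{-1/2})+o(1).
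$$
None of the error terms depends on $J$ or on the protocol. Fix $K$ sufficiently large, and then take $n$ sufficiently large. The inequality is then false. Hence $\ell>Jn^2$, which gives $B=\Omega(N^2\log(\kappa/N))$.

**The accuracy term.** This is the volume argument of [4]. Let $H_1$ be the identity, give cluster 2 no rows, and take $X$ uniform in the unit ball of $\mathbb C^N$. For a fixed random string there are at most $2^B$ outputs. Each is correct on at most a fraction $\delta^{2N}$ of the ball. So $2^B\delta^{2N}\ge2/3$. The larger of the two lower bounds is at least half their sum.

**The upper bound.** We use iterative refinement with rounded messages, as in [2], [6]. Cluster 1 sends a Hermitian approximation of $H_1^HH_1$ with spectral error at most $\kappa^{-3}/8$. Since $\kappa\ge N$, this takes $O(N^2\log\kappa)$ bits. Cluster 2 adds $H_2^HH_2$ and computes the Cholesky decomposition of the sum $\tilde A$. This matrix is positive definite, with $\|\tilde A^{-1}\|\le2\kappa^2$.

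Start from $X_0=0$. Suppose both clusters know $X_i$ with $\|X-X_i\|\le\kappa^{-i}$. Cluster 1 sends $H_1^H(Y_1-H_1X_i)$, whose norm is at most $\kappa^{-i}$, with error at most $\kappa^{-i-3}/8$. Cluster 2 adds its own term and solves the system with matrix $\tilde A$. The resulting correction differs from $X-X_i$ by at most
$$
2\kappa^2\left(\frac{\kappa^{-3}}8\,\kappa^{-i}+\frac{\kappa^{-i-3}}8\right)=\frac{\kappa^{-i-1}}2 .
$$
Cluster 2 rounds it with error at most $\kappa^{-i-1}/2$ and sends it back. Then $\|X-X_{i+1}\|\le\kappa^{-i-1}$. Each step costs $O(N\log\kappa)$ bits, and $\lceil\log(1/\delta)/\log\kappa\rceil$ steps suffice. ∎

*Remark 1.* The lower bound does not rely on infinitely precise inputs. The system (16) is square and admissible with a margin. Rounding its entries locally to $O(\log\kappa)$ bits preserves admissibility and changes $X$ by at most $1/\kappa$. The proof of the condition number term therefore also applies to inputs of this bitwidth.

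**Corollary 1 (bitwidth).** *Under the assumptions of Theorem 1, a detector that passes at most $s$ words of $b$ bits between the clusters must have $sb=\Omega(N^2\log(\kappa/N))$. In particular, if $s=O(N^2)$ and $\kappa\ge N^2$, then $b=\Omega(\log\kappa)$.*

**Corollary 2 (memory).** *Under the same assumptions, a randomized detector that makes $a$ sequential passes over the rows of $(H,Y)$ with $s$ bits of memory must have $as=\Omega(N^2\log(\kappa/N))$.*

*Proof.* The clusters simulate the detector by passing its memory $2a-1$ times. ∎

**Corollary 3 (convex minimization).** *Let $N$ be sufficiently large and $0<\eta\le N^{-3}$. Two parties hold convex quadratic functions on the unit ball of $\mathbb R^{2N}$, with values in $[0,4]$ and Lipschitz constant at most 4. Finding a minimizer of their sum to additive error $\eta$, with probability at least $2/3$, requires $\Omega(N^2\log(1/\eta))$ bits in the worst case.*

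*Proof.* Take the functions $\|H_iX-Y_i\|^2$ for admissible inputs, with $\kappa=c/\sqrt\eta$. Objective error $\eta$ implies $\|\hat X-X\|\le\kappa\sqrt\eta=c$. Since $\kappa/N\ge c\,\eta^{-1/6}$, Theorem 1 gives the claim. ∎

So in the setting of Tsitsiklis and Luo [4], the quadratic dependence on the dimension is necessary at this accuracy, even for quadratic functions.

## VIII. Conclusion

For large $N$, $\kappa\ge N^2$ and sufficiently small $\delta$, LS detection with two antenna clusters takes $\Theta(N^2\log\kappa+N\log(1/\delta))$ exchanged bits. A different algorithm can use shorter words than the Cholesky detector only by sending proportionally more of them, up to a constant factor.

The result concerns worst-case channels and orders of growth. Our constants are far too large to select a bitwidth for a practical array, for which estimates such as [1] remain the appropriate tool. The best constant in front of $N^2\log\kappa$ remains open.
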